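# A Dual Algorithm for Sampling Gaussian Process Posteriors with Arbitrary Log-Concave Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual coordinate methods find the mode of a kernel model by reading one kernel column at a time. We show that the posterior itself can be sampled in this way, at the cost of accelerated optimization. Let $m$ latent variables have a Gaussian prior whose correlation matrix has eigenvalues at least $\lambda$. Give each variable any log-concave likelihood, hard constraints included. Using real arithmetic and one-dimensional integrals and draws for the likelihoods, our algorithm samples the posterior within total variation distance $\varepsilon$ in expected time $\tilde O(m^2/\sqrt\lambda)$ and memory $O(m)$. It needs no matrix factorization and no warm start. For logistic and probit classifiers with any kernel matrix of diagonal at most $C$, it samples the joint predictive law of up to $m$ test labels in expected time $\tilde O(m^2\sqrt{1+C})$. For fixed $C$ this is optimal up to logarithms among algorithms that read kernel entries.

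**Keywords:** classification, Gaussian processes, kernel methods, posterior sampling, truncated normal distribution

## 1. Introduction

Kernel logistic regression is attractive largely because it is a probability model and so admits a Bayesian treatment. Keerthi et al. (2005), building on Platt (1998) and Jaakkola and Haussler (1999), trained it by Sequential Minimal Optimization (SMO). Their method keeps $O(m)$ numbers for $m$ examples and reads two kernel columns per step. They were responding in part to Williams and Barber (1998), who hoped that methods for support vector machines would speed up Gaussian process (GP) classifiers.

SMO delivers only the posterior mode, and inference based on the mode can be poor (Kuss & Rasmussen, 2005). Here we ask whether the full posterior is available with the same resources. Consider the density on $\mathbb R^m$ proportional to

$$\exp\left(-\tfrac12u^\top\Sigma^{-1}u\right)\prod_i p_i(u_i),\tag{1.1}$$

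where each $p_i$ is log-concave and positive on some interval. After rescaling, $\Sigma_{ii}=1$. We are given $\lambda\in(0,1]$ with $\Sigma\succeq\lambda I$, and an accuracy $\varepsilon\le1/2$. The family (1.1) contains normal laws truncated to boxes and probit, ordinal and censored models. It also contains Poisson, quantile and hinge models whose covariance has a noise term.

We count operations on real numbers. An elementary function, a scalar uniform or normal draw, and an entry of $\Sigma$ each cost one unit. So does a *site operation*: given $i$ and $x$, return the mass or the mean of $p_i(u)e^{-(u-x)^2/\lambda}du$, or a draw from its normalization. Expectation propagation uses integrals of the same kind (Minka, 2001). Let $\Gamma$ be one plus the largest absolute value of these means at $x=0$. Our main result, Theorem 3, samples (1.1) within total variation distance $\varepsilon$ with $O(m)$ memory and expected time

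$$O\left(\frac{m^2}{\sqrt\lambda}\,\log^4\frac{2m\Gamma}{\lambda\varepsilon}\right).\tag{1.2}$$

The largest eigenvalue of $\Sigma$ does not appear, and neither does any smoothness constant of the likelihoods. For logistic and probit classifiers no lower bound on the eigenvalues of the kernel matrix $K$ is needed either (Theorem 4). We write $\tilde O$ to omit powers of logarithms such as the one in (1.2).

The usual samplers for these models begin by factorizing a matrix (Murray et al., 2010; Pakman & Paninski, 2014). That takes $m^2$ memory and matrix multiplication time, for which the best announced exponent is $9/4$ (OpenAI, 2026). Ascolani and Zanella (2025), using Ascolani et al. (2024), prove that probit data augmentation then mixes in $\tilde O(1+\lambda_{\max}(K))$ sweeps. They also show that this dependence is real for unbalanced labels. Since $\lambda_{\max}(K)$ can be of order $m$, the total is cubic. Recent gradient-based samplers (Chen et al., 2026; Bou-Rabee, 2026) reduce the dependence on the condition number to a square root, which still gives bounds of at least $m^{5/2}$ here. We know of no earlier nearly quadratic bound valid for all kernel matrices of bounded diagonal, even with unlimited memory.

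Our sampler holds one dual variable per example and moves in closed form between events. Each event reads one column. Several ingredients are borrowed:

- Treating likelihood factors by velocity jumps goes back to Peters and de With (2012). Bierkens et al. (2020) combine jumps with Gaussian motion, and Monmarché et al. (2020) construct exact jumps that imitate a force.
- Our dual variables change by a rule like the fewest-switches rule of Tully (1990).
- Testing kinetic dynamics against an optimal transport map is the method of Lu (2026). Monmarché and Wang (2026) and Mitra et al. (2026) obtained entropy decay for idealized randomized Hamiltonian Monte Carlo.

The new step is to approximate any smoothed convex loss, to accuracy about $\delta$, by one with two properties. The friction caused by the jumps is absorbed by convexity. Also, every event beyond the equilibrium budget is paid for by dissipating about $\delta$ of relative entropy. Halving $\delta$ repeatedly, in the manner of cost scaling (Goldberg & Tarjan, 1990), then keeps the work per stage nearly constant, even far from equilibrium.

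Section 2 introduces the dual variables, and Section 3 gives their dynamics and balance conditions. Section 4 states the algorithm and proves convergence. Section 5 accounts for its cost, Section 6 treats classifiers, and Section 7 concludes.

## 2. Dual formulation

We first move part of the prior noise into the likelihood. Put $a^2=1-\lambda/2$, $b^2=\lambda/2$ and $M=(\Sigma-b^2I)/a^2$. Under the prior, $u=a\xi+b\zeta$ with independent $\xi\sim N(0,M)$ and $\zeta\sim N(0,I)$. The posterior of $\xi$ is

$$\pi(\xi)\propto\exp\Big(-\tfrac12\xi^\top M^{-1}\xi-\sum_i g_i(\xi_i)\Big),\qquad M_{ii}=1,\quad M\succeq\tfrac\lambda2I,\tag{2.1}$$

with losses

$$g_i(x)=-\log\int p_i(u)e^{-(u-ax)^2/\lambda}\,du.\tag{2.2}$$

Given $\xi$, we recover $u$ by $m$ site operations. It therefore suffices to sample (2.1) using values of $g_i$ and $g_i'$.

For any problem of the form (2.1), let $G=1+\max_i|g_i'(0)|$ and $\delta_0=\varepsilon/(m^3G^2)$. For $0<h\le1$, call the losses *$h$-regular* if they are convex and $C^2$, and $c_i=g_i''+\delta_0$ satisfies

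$$c_i\le h^{-2},\qquad c_i(x)\le2c_i(x')\quad\text{whenever }|x-x'|\le h.\tag{2.3}$$

**Lemma 1.** *The losses (2.2) have $G=O(\Gamma/\lambda)$ and are $h$-regular with $1/h=O(\lambda^{-1/2}\log(2/(\lambda\delta_0)))$.*

**Proof:** Differentiating (2.2) gives the bound on $G$. Put $\hat g(x)=g_i(bx/a)$, and let $X$ be the centered version of a variable with density proportional to $p_i(by)e^{xy-y^2/2}$. Then $\hat g''=1-EX^2$ and $\hat g'''=-EX^3$.

The monotone map from $N(0,1)$ to a log-concave reweighting of $N(0,1)$ is 1-Lipschitz (Caffarelli, 2000). Hence $X$ and $Y=Z-X$ can be written as centered, nondecreasing, 1-Lipschitz functions of one standard normal $Z$. In particular $|X|,|Y|\le1+|Z|$ and $EXY\ge0$. So

$$1\ge\hat g''=E[Y(Z+X)]\ge E[YZ]=EY'\ge\sqrt{2/\pi}\,E|Y|,$$

where the last step is the Gaussian $L^1$ Poincaré inequality (Pisier, 1986). For $k\ge1$, splitting at $|Z|=2\sqrt k$ gives

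$$|\hat g'''|=|E(Z^3-X^3)|\le3E\big[|Y|(1+|Z|)^2\big]=O(k\hat g''+e^{-k}).$$

Take $k=\log(2/(\lambda\delta_0))$. As $(a/b)^2\le2/\lambda$, we get $c_i\le3/\lambda$ and $|c_i'|=O(k\lambda^{-1/2})c_i$. These imply (2.3). □

For the analysis only, write $M=AA^\top$ with $A$ square. The rows $z_i$ of $A$ are unit vectors. With $\xi=Aw$, the target is proportional to $e^{-U}$, where

$$U(w)=\tfrac12\|w\|^2+\sum_i g_i(z_i\cdot w).\tag{2.4}$$

*Remark 1.* Under this target $E[w\cdot\nabla U]=m$, while $w\cdot\nabla U\ge(\|w\|^2-m^2G^2)/2$. Thus $E\|\xi\|^2\le3m^3G^2$. Adding $\delta_0x^2/2$ to every loss therefore changes the target by at most $\delta_0E\|\xi\|^2/2\le2\varepsilon$ in total variation. We make this change from now on, so that $g_i''=c_i$.

The dynamics will need losses of a special shape. Call a $C^1$ function $g$ with Lipschitz derivative *$(h,\delta)$-tiled* if $\mathbb R$ is divided into bounded intervals $J$, the *cells*, with constants $c_J$ such that

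$$|J|\ge h,\qquad c_J\le g''\le2c_J\ \text{ inside }J,\qquad\delta\le c_J|J|^2\le4.\tag{2.5}$$

Let $N\ge2$ be the least integer with $\delta_0(2^{N-1}h)^2>1$.

**Lemma 2.** *Suppose $c=g''\ge\delta_0$ is continuous and satisfies (2.3). For each $\delta\in(0,1]$ there is an $(h,\delta/96)$-tiled function $g^\delta$ with $|g^\delta-g|\le9N\delta$. Its derivative and its cell at any point can be found with $O(N)$ operations and evaluations of $g,g'$, and constant memory.*

**Proof:** Use the nested dyadic grids with interval lengths $h,2h,\dots,2^{N-1}h$. Write $I^+$ for the parent of $I$, and $3I$ for the union of $I$ and its two neighbors. Set

$$n_I=\int_Ic,\qquad\theta_I=\min\left\{1,\frac{\delta}{n_I|I|}\right\},$$

with $\theta_{I^+}=0$ at the top level. Call $I$ *heavy* if $\theta_I<1$. Top intervals are heavy, and so are ancestors of heavy intervals. We always have $\theta_{I^+}\le\theta_I$, and $\theta_{I^+}\le\theta_I/2$ when $I$ is heavy.

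Let $x_I|I|$ be the offset of the barycenter of $c1_I$ from the midpoint of $I$, so $|x_I|\le1/2$. Let $f_I$ vanish outside $3I$ and be constant on its three parts, with masses

$$n_I\left(\tfrac13-\tfrac{x_I}2\right),\qquad\tfrac13n_I,\qquad n_I\left(\tfrac13+\tfrac{x_I}2\right).$$

Each mass lies between $n_I/12$ and $7n_I/12$. The functions $f_I$ and $c1_I$ have equal mass and barycenter. Hence there is a function $E_I$ supported on $3I$ with $E_I''=f_I-c1_I$ and $|E_I|\le3n_I|I|$. Define

$$g^\delta=g+\sum_I(\theta_I-\theta_{I^+})E_I.$$

At each point at most $3N$ terms are nonzero, and each is at most $3\delta$ in absolute value. If $I_0(x)$ is the shortest grid interval containing $x$, telescoping gives

$$(g^\delta)''(x)=(1-\theta_{I_0(x)})c(x)+\sum_I(\theta_I-\theta_{I^+})f_I(x).\tag{2.6}$$

To form the cells, start at the top level. Halve an interval longer than $h$ whenever it or one of its neighbors is heavy, and repeat.

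Let $J$ be a resulting cell with $|J|>h$. A nonzero term of the sum with $|I|<|J|$ has $I^+$ heavy. If $3I$ overlapped $J$, the ancestor of $I$ of length $|J|$ would have caused $J$ to be halved. The first term of (2.6) vanishes on $J$ for the same reason. The remaining terms are constant on $J$. If instead $|J|=h$, then (2.6) is a nonnegative constant plus a nonnegative multiple of $c$ on $J$. In both cases the middle condition of (2.5) holds with $c_J=\inf_J(g^\delta)''$.

Since $J^+$ was halved, $J\subset3I$ for a heavy $I$ of length $2|J|$. The term of this $I$ is at least $\delta/(24|I|^2)=\delta/(96|J|^2)$ on $J$. In the other direction, summing over scales gives

$$c_J|J|^2\le1+3\cdot\tfrac7{12}\cdot\tfrac43\,\delta\le4.$$

Finally, $n_I$ and $x_I$ are determined by $g$ and $g'$ at the ends of $I$. □

Until the end of the proof of Theorem 1, all losses are $(h,\delta)$-tiled, and $\pi\propto e^{-U}$ is the corresponding law of $w$.

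Each example has an *anchor* $t_i$, which is an endpoint of the cell containing $\xi_i$. Its *dual variable* is

$$\alpha_i=-g_i'(t_i).$$

This is a rounded form of the relation $\alpha_i=-g_i'(\xi_i)$ that links primal and dual variables in optimization. Let $\ell_i$ be the length of the cell and $d_i=|\xi_i-t_i|/\ell_i$. Let $\omega(d)$ equal $1$ for $d\le1/4$, equal $0$ for $d\ge3/4$, and be linear in between. Since $\omega(d)+\omega(1-d)=1$, these weights define a random choice between the two endpoints.

Adding a velocity $v$, we obtain the extended target

$$\Pi(w,v,t)\propto e^{-U(w)-\|v\|^2/2}\prod_i\omega(d_i)\tag{2.7}$$

on the states with all $d_i<3/4$. Its $w$-marginal is $\pi$.

## 3. Balance conditions for the dual dynamics

We drop the index $i$ when discussing one example, and write $c$ for the constant of its current cell. Put

$$\sigma=\operatorname{sign}(\xi-t),\qquad s=\sigma\,z\cdot v,\qquad r=|g'(\xi)-g'(t)|.$$

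Thus $s$ is the speed away from the anchor, and $r$ is the part of the force that the dual variable misses. By (2.5),

$$c\ell d\le r\le2c\ell d\le8/\ell.\tag{3.1}$$

Define the following functions of $s$, with primes denoting derivatives in $s$:

$$\rho=\sqrt{1+\ell^2+s^2},\qquad\mu=\frac1{24\rho},\qquad\kappa=\frac{1-\mu'}{\mu}=24\rho+\frac s{\rho^2},\qquad e=s\mu-\mu'.$$

They satisfy

$$22\rho\le\kappa\le26\rho,\qquad22\rho\le\kappa+s\le26\rho,\qquad|\mu'|\le\mu,\qquad|e|\le1/12.\tag{3.2}$$

The state $Z=(w,v,t)$ evolves by three rules.

- *Flow.* Between events, $\dot w=v$ and $\dot v=-w+\sum_i\alpha_iz_i$.
- *Hop.* At rate $\big(-\frac{d}{d\tau}\log\omega(d_i)\big)_+$, where $\tau$ is time, anchor $i$ moves to the other end of the current cell.
- *Kick.* At rate $r(\kappa(s)+s)$, example $i$ draws $\tilde s<s$ with density $\kappa(\tilde s)\exp(-\int_{\tilde s}^s\kappa)$, and $v$ becomes $v+\sigma(\tilde s-s)z_i$.

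The hop rate has infinite integral as $\omega\to0$, so the flow cannot leave the state space. The mean of $s-\tilde s$ is

$$\int_{-\infty}^s\exp\Big(-\int_x^s\kappa\Big)dx=\mu(s)\int_{-\infty}^s\frac1{\mu(x)}\exp\Big(-\int_x^s\frac1\mu\Big)dx=\mu(s).$$

Since $(\kappa+s)\mu=1+e$, flow and kicks together give $v$ the mean rate of change

$$-\nabla U(w)-\sum_i\sigma_ir_ie_iz_i.\tag{3.3}$$

This is the true force plus a friction that stays bounded at all speeds.

A *round* starts from a random $w$ and draws $(v,t)$ from $\Pi$ given $w$. It runs the dynamics for an independent exponential time of mean one, and returns the final $w$. Let $\bar Z$ be the final state. For any nonnegative or integrable $\psi$,

$$E\int_{\text{round}}\psi(Z_\tau)\,d\tau=E\psi(\bar Z).\tag{3.4}$$

Let $\mathcal E_0<\infty$ be the relative entropy of the initial $w$ with respect to $\pi$. Define the dissipation $\mathcal D=\mathcal E_0-\mathrm{KL}(\bar Z\,\|\,\Pi)$.

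**Lemma 3.** *A round has finitely many events almost surely, $\Pi$ is invariant, and $0\le\mathcal D\le\mathcal E_0$. Let $B_i(s_i;w,t)$ be bounded, measurable and $C^1$ in $s_i$. Suppose that $b_i=B_i-B_i'/(\kappa_i+s_i)$ satisfies $|b_i|\le1/2$. Then, at $\bar Z$,*

$$E\sum_ir_i\left[s_iB_i-B_i'-(\kappa_i+s_i)b_i^2\right]\le\mathcal D.\tag{3.5}$$

**Proof:** Let $q$ be the jump kernel, and define $q^*$ by $\Pi(dZ)q(Z,d\tilde Z)=\Pi(d\tilde Z)q^*(\tilde Z,dZ)$. Under $\Pi$ the speed $s$ is standard normal given $(w,t)$ and the orthogonal part of $v$. Substitution shows that a reversed kick occurs at rate $r\kappa(s)$ and moves $s$ to $x>s$ with density

$$(\kappa(x)+x)\exp\Big(-\int_s^x(\kappa(y)+y)\,dy\Big).\tag{3.6}$$

A hop has rate $2s_+/(\ell\omega(d))$ for $1/4<d<3/4$, and sends $(d,s)$ to $(1-d,-s)$. Its reversed rate is therefore $(\frac d{d\tau}\log\omega)_+$. The total rates $R,R^*$ of $q,q^*$ thus obey, along the flow,

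$$R-R^*=\sum_i\Big(r_is_i-\frac d{d\tau}\log\omega(d_i)\Big)=-\frac d{d\tau}\log\Pi.\tag{3.7}$$

Consider the backward process, which follows the flow in reverse and jumps by $q^*$. The flow preserves volume. On an arc from $Z$ to $\tilde Z$, (3.7) gives $\Pi(Z)e^{-\int R}=\Pi(\tilde Z)e^{-\int R^*}$. Apply this identity and the definition of $q^*$ alternately along a path on $[0,T]$. It follows that, on paths with finitely many jumps, the forward process started from $\Pi$ at time $0$ and the backward process started from $\Pi$ at time $T$ define the same measure $Q$.

In particular, the forward law at any time, restricted to non-explosion, is at most $\Pi$. The expected number of jumps up to time $T$ is then at most $T\int R\,d\Pi$. This is finite, because the factor $\omega$ in $\Pi$ cancels the singularity of the hop rate. So there is no explosion, $Q$ is a probability measure, and $\Pi$ is invariant.

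The path law $P$ from our initial state has $\mathrm{KL}(P\|Q)=\mathcal E_0$. Consequently $\mathrm{KL}(Z_T\|\Pi)\le\mathcal E_0$, and $E(\|w\|^2+\|v\|^2)$ is bounded uniformly in time.

For (3.5) we decompose the path entropy in reversed time, as Föllmer (1985) did for diffusions. The average of $b_i$ under (3.6) is $B_i(s)$, because the integrand is the $x$-derivative of $-B_i(x)\exp(-\int_s^x(\kappa(y)+y)dy)$. Put

$$W=\sum_{\text{kicks}}\log(1+b_i)-\int_0^T\sum_ir_i\kappa_iB_i\,d\tau,$$

where $b_i$ is evaluated just before each kick of example $i$. Multiplying $Q(\cdot\mid Z_T)$ by $e^W$ gives the law, on paths with finitely many jumps, of a backward process whose kick kernel is multiplied by $1+b_i$. Hence $E_Q[e^W\mid Z_T]\le1$. The chain rule and the variational formula for relative entropy give

$$\mathrm{KL}(Z_T\|\Pi)+E_PW\le\mathcal E_0.$$

Here $W$ is integrable, since kick rates grow at most linearly in $\|v\|$. Replace the sum over kicks by its compensator and use $\log(1+b)\ge b-b^2$. Then average over exponential $T$, using (3.4) and convexity of relative entropy. This gives (3.5), and $B_i=0$ gives $\mathcal D\ge0$. □

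## 4. Dual sampling algorithm

We first show that a round makes constant progress, whatever the matrix $M$.

**Theorem 1.** *For $(h,\delta)$-tiled losses and $\mathcal E_0<\infty$, one round has these properties.*

1. *The relative entropy $\mathcal E_1$ of its output with respect to $\pi$ is at most $\frac34\mathcal E_0$.*
2. *Its expected number of hops and kicks is $O(m/h+\mathcal E_0/\delta)$.*

**Proof:** All expectations of state functions are taken at $\bar Z$. Let $\mathcal V$ be the mean relative entropy of the law of $v$ given $w$ with respect to $N(0,I)$. The chain rule gives

$$\mathcal V+\mathcal D\le\mathcal E_0-\mathcal E_1.\tag{4.1}$$

The output has a density $\nu$ and finite second moments. By the theorems of Brenier and McCann (see Villani, 2003, Chapters 2 and 4), there is a convex $\phi$ whose gradient carries $\nu$ to $\pi$. Its Alexandrov Hessian $H$ satisfies $\nu(w)=\pi(\nabla\phi(w))\det H(w)$ for $\nu$-almost every $w$. Put

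$$\beta=w-\nabla\phi(w),\qquad\Delta_i=z_i\cdot\beta,\qquad D_i=g_i(\xi_i-\Delta_i)-g_i(\xi_i)+g_i'(\xi_i)\Delta_i.$$

Taking logarithms in the change of variables formula gives

$$\mathcal E_1=E\Big[\log\det H+\nabla U\cdot\beta-\tfrac12\|\beta\|^2-\sum_iD_i\Big].\tag{4.2}$$

Next we claim that

$$E[\nabla U\cdot\beta]\le E\Big[v^\top(I-H)v-v\cdot\beta-\sum_i\sigma_ir_ie_i\Delta_i\Big].\tag{4.3}$$

For any smooth $\phi$ with bounded gradient and Hessian, equality holds. To see this, apply Dynkin's formula to $v\cdot\beta(w)$, whose initial mean is zero, and use (3.3) and (3.4). The uniform second moment bound justifies the formula.

For the actual $\phi$, let $\phi_n(w)=\inf_x\{\phi(x)+n\|w-x\|\}$. For large $n$ this is convex and $n$-Lipschitz. It agrees with $\phi$ near $\nu$-almost every point where $\|\nabla\phi\|<n$, so $\|\nabla\phi_n\|\le\|\nabla\phi\|$ almost everywhere. Apply the equality to a mollification of $\phi_n$. Remove the mollification, and then let $n\to\infty$. In each limit the gradients converge in $L^2(\nu)$ and the Hessians converge $\nu$-almost everywhere. Fatou's lemma for the nonnegative term $v^\top Hv$ proves (4.3).

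The variational formula for relative entropy, applied conditionally on $w$ to $v^\top(I-H)v/2$ and to $-v\cdot\beta$, gives

$$E[v^\top(I-H)v+\log\det H]\le2\mathcal V,\qquad E\big[-v\cdot\beta-\tfrac12\|\beta\|^2\big]\le\mathcal V.$$

Together with (4.2) and (4.3), these yield

$$\mathcal E_1\le3\mathcal V+E\sum_i(-\sigma_ir_ie_i\Delta_i-D_i).\tag{4.4}$$

It remains to absorb the friction. For one example, let $x$ be the distance from $\xi$ to the nearer end of its cell. Since $d<3/4$, we have $|\xi-t|\le3x$, and so $r\le6cx$. Also $g''\ge c$ within distance $x$ of $\xi$, and $g$ is convex. Therefore

$$D\ge\frac c2\min\{\Delta^2,x|\Delta|\}\ge\frac r{12}\min\{\Delta^2/\ell,|\Delta|\}.\tag{4.5}$$

If $|\Delta|>\ell$, the term in (4.4) is nonpositive because $|e|\le1/12$. For the other terms, use Lemma 3 with $B=-\sigma\Delta\,\mu(s)1_{\{|\Delta|\le\ell\}}$. On $|\Delta|\le\ell$ we have $sB-B'=-\sigma\Delta e$. By (3.2), $|b|\le\frac{23}{22}|\Delta|\mu<1/2$, and

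$$r(\kappa+s)b^2\le\frac{26}{24^2}\Big(\frac{23}{22}\Big)^2\frac{r\Delta^2}\rho\le\frac{r\Delta^2}{12\ell}\le D.$$

By (3.5), the expected sum in (4.4) is at most $\mathcal D$. Hence $\mathcal E_1\le3\mathcal V+\mathcal D\le3(\mathcal E_0-\mathcal E_1)$, which is part 1.

For part 2, use Lemma 3 with $B=\theta s/\rho$, where $\theta=\delta/(54c\ell^2)\le1/54$. Then $0\le B'\le\theta/\rho$ and $|b|\le\theta(|s|+1/22)/\rho<1/2$. Consequently

$$sB-B'-(\kappa+s)b^2\ge\frac{\theta(s^2-1)-27\theta^2(s^2+1)}\rho\ge\frac{\theta(s^2-3)}{2\rho}.$$

Put $\gamma=r/(c\ell^2)$, so that $d/\ell\le\gamma\le2/\ell$ by (3.1). Since $\rho\le(s^2-3)/\rho+4+\ell$, inequality (3.5) gives

$$E\sum_i\gamma_i\rho_i\le\frac{108\,\mathcal D}\delta+\frac{10m}h.\tag{4.6}$$

The kick rate is at most $26r\rho\le104\gamma\rho$, so (3.4) and (4.6) bound the kicks.

Hops occur only for $d>1/4$, where $|\dot d|=|s|/\ell\le4\gamma\rho$. Call a hop *early* if it occurs at $d\le5/8$, and *late* otherwise. Early hops have rate at most $8|s|/\ell\le32\gamma\rho$. Between two late hops of one example, either an early hop occurs or $d$ rises continuously from $3/8$ to $5/8$. The expected number of hops is thus at most $m+80E\sum_i\gamma_i\rho_i$. □

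We now return to $h$-regular losses, modified as in Remark 1. Put $L=\log(2mG/(\lambda h\varepsilon))$, so that $N=O(L)$.

**Dual Sampling Algorithm.**

1. Find a random $\hat w$ with $EU(\hat w)\le\min U+1$. Set $w=\hat w+h\zeta$, with $\zeta\sim N(0,I)$.
2. For $k=0,1,\dots,k_{\max}$, perform three rounds with the losses $g_i^{\delta}$ of Lemma 2, where $\delta=2^{-k}$.
3. Return $\xi=Aw$.

*Remark 2.* Starting with a tiny $\delta$ would make the term $\mathcal E_0/\delta$ in Theorem 1 very large. Step 2 lets the entropy and $\delta$ fall together.

**Theorem 2.** *For $h$-regular losses and a suitable $k_{\max}=O(L)$, the output is within total variation distance $3\varepsilon$ of (2.1). Each round has $O(m/h+mL)$ events in expectation.*

**Proof:** By (2.3), $E_\zeta U(\hat w+h\zeta)\le U(\hat w)+m$. Strong convexity gives $\int e^{-U}\le(2\pi)^{m/2}e^{-\min U}$. Using the entropy of a normal law and convexity of relative entropy, the starting law has relative entropy at most $1+m+m\log(1/h)$ with respect to the normalized $e^{-U}$.

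Changing a potential by at most $\eta$ in absolute value adds at most $2\eta$ to relative entropy. Let $\mathcal E^{(k)}$ be the relative entropy at the start of stage $k$, with respect to that stage's target. Lemma 2 and Theorem 1 give

$$\mathcal E^{(0)}=O(mL),\qquad\mathcal E^{(k+1)}\le\tfrac{27}{64}\mathcal E^{(k)}+27Nm\,2^{-k}.$$

As $27/64<1/2$, we get $\mathcal E^{(k)}=O(mL2^{-k})$. The event count follows from part 2 of Theorem 1.

After $O(L)$ stages, the relative entropy with respect to the normalized $e^{-U}$ is at most $\varepsilon^2$. Pinsker's inequality and Remark 1 finish the proof. □

## 5. Practical aspects

The matrix $A$ is never formed. We store $\xi=Aw$, $\dot\xi=Av$, the anchors, and the cache $F=M\alpha$, which plays the same role as the cache in SMO. The flow is

$$\ddot\xi=F-\xi,\tag{5.1}$$

so each coordinate follows a sinusoid. A hop adds a multiple of one column of $M$ to $F$. A kick adds a multiple of one column to $\dot\xi$. Forming $F$ at the start of a round takes $m$ columns.

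Event times can be generated exactly. For each anchor, store the lengths and the mean curvatures $\bar c\in[c,2c]$ of its two cells. By (3.1) and (3.2), the kick rate is at most

$$\frac{416}h+52\,\bar c\,|\xi-t|\,|\dot\xi|=O(1/h+\gamma\rho).\tag{5.2}$$

Propose kicks at the rate on the left, and accept each with the ratio of the true rate to that rate. The first term is a homogeneous Poisson clock. The second term and the hop rate integrate to changes in $(\xi-t)^2$ and $\log\omega(d)$. Over one unit of time, a sinusoid has only a bounded number of monotone pieces between the relevant breakpoints. On each piece these integrals have elementary inverses.

Thus the next hop or proposal, if one occurs within a unit of time, is found in $O(m)$ operations. Processing it takes $O(m+N)$ operations. The new speed $\tilde s$ takes constant expected work, by thinning the hazard $26(1+\ell+|s|)$ down to $\kappa$. By (4.6) and (5.2), the number of proposals obeys the same bound as the number of events.

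Two tasks remain: step 1, and drawing from $N(0,M)$. For both we use the following case of Theorem 2.1 of Allen-Zhu (2018). Suppose that $\|z_i\|\le1$ in (2.4) and that the $g_i$ are convex with $\Lambda$-Lipschitz derivatives. Then his method, started at zero, reaches

$$EU(\hat w)-\min U\le\vartheta\,(U(0)-\min U)$$

after $O(m(1+\sqrt\Lambda)\log(2/\vartheta))$ single-example gradient steps. It keeps a bounded number of linear combinations of the $z_i$. Representing each by its inner products with the $z_i$, a step costs one column of their Gram matrix and $O(m)$ operations.

Since $U(0)-\min U\le m^2G^2/2$, finding $A\hat w$ costs $O(m^2L/h)$.

**Lemma 4.** *A draw within total variation distance $e^{-O(L)}$ of $N(0,M)$, with any prescribed constant in the exponent, takes $O(m^2\lambda^{-1/2}L^3)$ operations and $O(m)$ memory.*

**Proof:** Let $M_0=M-\frac\lambda2I$, $\lambda_j=2^j\lambda/4$ and $P_j=\lambda_j(M_0+\lambda_{j+1}I)^{-1}$. Then $0\preceq P_j\preceq I/2$, and

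$$(M_0+\lambda_0I)^{1/2}=\prod_{j<n}(I-P_j)^{1/2}\,(M_0+\lambda_nI)^{1/2}.$$

The last factor is within $m/\sqrt{\lambda_n}$ of $\sqrt{\lambda_n}I$ in norm. Take $n=O(L)$ and make this replacement. Expand each other factor to $O(L)$ terms of its binomial series.

To apply $P_j$ to a vector $x$, minimize (2.4) with Gram matrix $M_0$ and losses $(\xi_i-x_i)^2/(2\lambda_{j+1})$. The optimal $\xi$ satisfies $P_jx=(x-\xi)/2$. The method above finds this $\xi$ with mean squared error at most $\vartheta\|x\|^2$. For $\vartheta=e^{-O(L)}$ it costs $O(m^2\lambda^{-1/2}L)$.

There are $O(L^2)$ such solves, and the exact factors are contractions. So we can apply the square root to a standard normal vector with mean error $e^{-O(L)}$. Finally add independent $N(0,\frac\lambda4I)$ noise. The intended covariance is then $M$, and the total variation error is at most the mean error divided by $\sqrt\lambda$. □

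**Theorem 3.** *In the model of Section 1, the following laws can be sampled within total variation distance $\varepsilon$ using $O(m)$ memory.*

1. *The law (2.1) with $h$-regular losses, in expected time $O(m^2(L^2/h+L^4/\sqrt\lambda))$, counting evaluations of $g_i$ and $g_i'$ at unit cost.*
2. *The law (1.1) with $\Sigma_{ii}=1$, $\Sigma\succeq\lambda I$ and arbitrary log-concave likelihoods, in expected time (1.2).*

**Proof:** There are $O(L)$ rounds. Each needs one Gaussian vector and $O(m/h+mL)$ expected steps of cost $O(m+L)$. Suppose first that the Gaussian vectors are exact but are charged the cost in Lemma 4. Then the expected time is at most some $T_0$ of the order stated in part 1.

Now use the approximate draws, with total error at most $\varepsilon$, and stop the program if it reaches time $T_0/\varepsilon$. Couple this run with the exact one. Its expected time is at most $2T_0$, and the two outputs differ with probability at most $2\varepsilon$. Theorem 2 and a constant rescaling of $\varepsilon$ give part 1. Part 2 follows from part 1 and Lemma 1. □

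## 6. Gaussian process classifiers

Take $m$ training inputs with arbitrary labels and at most $m$ test inputs. Their latent values have prior $f\sim N(0,K)$, where $K$ is any positive semidefinite matrix with $K_{ii}\le C$. The amplitude $C$ corresponds to the regularization parameter of kernel logistic regression. A Gaussian intercept is included by adding a constant to the kernel. We wish to sample the joint posterior predictive law of the test labels.

A probit label is the sign of $f_i$ plus Gaussian noise, and that noise supplies the eigenvalue bound. The logistic link $S(x)=1/(1+e^{-x})$ has no such noise. The next lemma extracts some, with an exponentially small error.

**Lemma 5.** *Let $n\ge1$, $\eta=1/(100n)$ and $X\sim N(0,\eta)$. There is an explicit polynomial $p$ in $S$, of degree at most $n+1$, such that $0<p\le1$ and, uniformly on $\mathbb R$,*

$$0.8\,S'\le(-\log p)''\le1.2\,S',\qquad Ep(x+X)=S(x)\,(1+O(2^{-n})).$$

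**Proof:** Let $Y$ be an independent copy of $X$, and put $V=e^{-\mathrm iY}-1$. Define

$$\Psi(q)=\sum_{k=0}^n(-q)^kEV^k,\qquad p=S\cdot\Psi(1-S).$$

The coefficients $EV^k=\sum_j\binom kj(-1)^{k-j}e^{-\eta j^2/2}$ are real. For $1\le k\le n$ they satisfy $|EV^k|\le E|Y|^k\le(\eta k)^{k/2}\le10^{-k}$. On $[0,1]$ this gives $|\Psi-1|\le1/9$, $|(\log\Psi)'|\le0.14$ and $|(\log\Psi)''|\le0.06$. With $q=1-S$,

$$(-\log p)''=S'\left[1-(1-2q)(\log\Psi)'-q(1-q)(\log\Psi)''\right],$$

which proves the curvature bounds. Since $\log p$ is concave and tends to zero at $+\infty$, we have $p\le1$.

Now take $q=1-S(x+X)$, so that $S(x+X+\mathrm iY)=S(x+X)/(1+qV)$. Consider

$$S(x+X)\sum_{k\le n}(-qV)^k,\tag{6.1}$$

whose mean is $Ep(x+X)$. Note that $S(x+X)\le e^{|X|}S(x)$.

On the disc $X^2+Y^2\le1/4$, expression (6.1) differs from $S(x+X+\mathrm iY)$ by $O(2^{-n})S(x)$. By the mean value property of holomorphic functions, the latter has conditional mean $S(x)$ on the disc.

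The complement of the disc has probability $e^{-12.5n}$. There (6.1) is bounded by $S(x)e^{|X|}\sum_{k\le n}|Y|^k$, which has $L^2$ norm $O(S(x))$. The Cauchy–Schwarz inequality bounds its contribution by $O(2^{-n})S(x)$. □

**Theorem 4.** *For every positive semidefinite $K$ with $K_{ii}\le C$ and all training labels, the joint predictive law of at most $m$ test labels can be sampled within total variation distance $\varepsilon$ at the following costs.*

1. *For the logistic or probit link: expected time $\tilde O(m^2\sqrt{1+C})$ and memory $O(m+\log(1/\varepsilon))$.*
2. *For the multinomial probit model with $k$ independent $N(0,K)$ class scores: expected time $\tilde O(k^2m^2\sqrt{1+C})$ and memory $O(km)$.*

*The logistic case needs only elementary functions. The probit cases also use the normal distribution function and its inverse.*

**Proof:** For the probit link, let $u\sim N(0,K+I)$. Constrain its training coordinates to have the observed signs, and return the signs of its test coordinates. The correlation matrix has eigenvalues at least $1/(1+C)$, and $\Gamma=O(1)$. Apply part 2 of Theorem 3.

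In the multinomial model, the label is the class with the largest score after independent unit normal noise is added. At each input, form the $k-1$ differences between the noisy score of a reference class and the others. At training inputs, use the observed class as reference and constrain the differences to be positive. Their covariance dominates $I$ and has diagonal at most $2(1+C)$, so the same theorem applies.

For the logistic link, take $n=O(\log(m/\varepsilon))$ in Lemma 5 and $u\sim N(0,K+\eta I)$. Give training label $y_i=\pm1$ the likelihood $p(y_iu_i)$. Make each test label positive with probability $p(u_i)$. Integrate out the noise $u-f$. By Lemma 5, every training factor and every test probability is then the true one times $1+O(2^{-n})$. The predictive law changes by $O(m2^{-n})$ in total variation.

Rescale $u$ to unit variances. Its correlation matrix has eigenvalues at least $\eta/(C+\eta)$. Since $\log S'$ is 1-Lipschitz and $1.5e^{1/4}<2$, the losses are $h$-regular with $h=1/(4\sqrt{1+C})$. This includes the zero losses at test inputs. Also $G=O(\sqrt{1+C})$. Part 1 of Theorem 3 now applies, with $n+1$ further numbers to store $\Psi$. □

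*Remark 3.* Recomputing the coefficients of $\Psi$ at each use costs only logarithmic factors. It brings the memory in part 1 down to $O(m)$.

**Theorem 5.** *For either link and each fixed $C>0$, there is an $\varepsilon>0$ with this property. Any algorithm that meets the accuracy requirement of Theorem 4, and has access to $K$ only through its entries, reads $\Omega(m^2)$ entries in expectation on some input.*

**Proof:** Use $m$ training inputs with positive labels and $m$ test inputs. If $K=CI$, every test label is a fair coin. Now make test input $j$ a duplicate of training input $i$. This changes one symmetric pair of entries. If $\chi$ is the link and $f\sim N(0,C)$, label $j$ becomes positive with probability

$$\frac{E\chi(f)^2}{E\chi(f)}=\frac12+\gamma_0,\qquad\gamma_0=2\operatorname{Var}\chi(f)>0.$$

Take $\varepsilon=\gamma_0/3$. Runs on the two inputs agree until a changed entry is read. On the input $CI$, that pair must therefore be read with probability at least $\gamma_0/3$. Sum over the $m^2$ pairs. □

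## 7. Conclusion

A Gaussian prior with any coordinatewise log-concave likelihood can be sampled by single-column updates in linear memory. Up to logarithms, the work matches the standard accelerated bound for finding the mode of the smoothed problem. For logistic and probit GP classifiers of fixed amplitude, a joint Bayesian prediction costs essentially one reading of the kernel matrix, and Theorem 5 shows that this much is necessary.

The results are proved in exact real arithmetic. We have not analyzed rounding, tuned the constants or run experiments. We do not claim that the dependence on $\lambda$ or $C$ is optimal, and when $\lambda$ is extremely small a method that factorizes the matrix may be faster. The kernel is held fixed throughout, and sampling its hyperparameters at a comparable cost remains open.
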